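# Exponential stabilization of nonholonomic systems of dimension at least four by Lipschitz time-periodic feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth driftless systems with fewer inputs than states are studied near a point $x^*$ where the control vector fields are linearly independent and bracket generating. We prove that, if the state dimension is at least four, a static, time-periodic, *Lipschitz continuous* feedback gives the local estimate $|x(t)-x^*|\le C|x(t_0)-x^*|^\beta e^{-\lambda(t-t_0)}$ with some $\beta>0$ and any prescribed $\lambda>0$. The degree of nonholonomy is arbitrary, and the solutions are classical. Such a feedback cannot be differentiable at $x^*$, and necessarily $\beta<1/2$. In dimension three, the estimate is obtained with an almost periodic feedback or with one auxiliary integrator; the static periodic case remains open. For systems of dimension at least four that are bracket generating in a whole domain, the design is combined with the descent of a potential function.

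## 1 Introduction

The subject of this paper is the driftless system

$$\dot x=\sum_{k=1}^m u_kf_k(x),\qquad x\in D\subseteq\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n,\tag{1}$$

where $D$ is a domain and the vector fields $f_k$ are of class $C^\infty$. If they are linearly independent at $x^*\in D$, no continuous feedback $u(x)$ stabilizes this point asymptotically [3]. Under the bracket-generating condition, a smooth time-periodic feedback does [5], but the convergence is slow. One would like to have

$$|x(t)-x^*|\le C|x(t_0)-x^*|^{\beta}e^{-\lambda(t-t_0)},\qquad t\ge t_0.\tag{2}$$

All designs known to us that achieve (2) give up Lipschitz continuity. The gradient flow method of Grushkovskaya and Zuyev [8] is a typical case. Its amplitudes are square roots of functions of the state, and an estimate of the form (2) is proved for sampled solutions. The behavior of classical solutions is left there as an open question.

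The loss of Lipschitz continuity is usually regarded as the price of exponential convergence, on the basis of a theorem of M'Closkey and Murray [12]. That theorem, however, concerns an overshoot proportional to the size of the initial state. We show that the exponential rate itself is compatible with Lipschitz continuity.

As in [8], the closed-loop system will follow a reference flow. Here the reference flow is reproduced exactly, and it is built so that its velocity in the nonholonomic directions vanishes to a high order at $x^*$. For fields that are independent and bracket generating at $x^*$, the results are:

- for $n\ge4$, a static time-periodic Lipschitz feedback that gives (2) near $x^*$ with any rate $\lambda$;
- for $n=3$, the same estimate with an almost periodic Lipschitz feedback, or with a periodic one and one additional state;
- for $n\ge4$ and systems that are bracket generating throughout $D$, an extension to all of $D$ by means of a potential function with compact sublevel sets.

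Section 2 reviews earlier work. The results are stated in Section 3 and applied to vehicle models in Section 4. Section 5 discusses their limitations. Appendices A–E contain the proofs.

### 1.1 Notations

$B_R(x)$ – the open ball of radius $R$ about $x$, with $B_R=B_R(0)$;

$a_+=\max(a,0)$;

$\operatorname{Lip}(F;S)$ – the Lipschitz constant of $F$ on the set $S$;

$L_f$ – differentiation along the vector field $f$;

$f_I$ – the iterated Lie bracket of the $f_k$ with multi-index $I$ of length $|I|$;

$e^{tZ}$ – the flow of the vector field $Z$;

$c,C$ – positive constants that may change from line to line.

## 2 Related work

Coron [5] proved that bracket-generating driftless systems admit smooth time-periodic stabilizers. Merely continuous periodic feedback can even give finite-time convergence [6].

Estimate (2) is a form of $\mathcal K$-exponential stability, which Sørdalen and Egeland [15] obtained for chained systems. M'Closkey and Murray [12] and Morin, Pomet and Samson [13] achieved it for general classes of systems by homogeneous feedback, which is not Lipschitz at the equilibrium. Periodically updated open-loop controls are used in [14]. The smooth laws of Tian and Li [16] give exponential convergence by injecting a decaying signal, so that $x^*$ is not an equilibrium of the closed loop.

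Oscillating controls give exponential stability of sampled solutions for degree two [18, 8] and for higher degrees [9]. Practical hyperexponential convergence of sampled solutions is proved in [7]. These controls contain fractional powers of the state. Classical solutions are treated in [19] for degree two, where convergence is proved under a $C^2$ assumption on the coefficients.

Several of our tools have well-known origins. The loops in Appendix A come from Coron's return method [5]. Exact realization of smooth diffeomorphisms by feedback is due to Agrachev and Caponigro [1]; Lemma 1 below is a Lipschitz version at an equilibrium. Modifying a flow inside a box by an operation and its mirror image recalls Wilson's plugs [17]. Alternating contraction and amplification appears in quantized control [4] and in time-varying output feedback [11].

## 3 Lipschitz feedback design for systems of arbitrary degree

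### 3.1 Definitions and assumptions

All closed-loop systems below are locally Lipschitz in $x$, so their classical solutions are unique.

**Definition 1.** The point $x^*$ is *exponentially stable with rate $\lambda>0$ and exponent $\beta>0$* if there are $C,\Delta>0$ such that, for every $t_0$, each solution with $x(t_0)\in B_\Delta(x^*)$ exists for all $t\ge t_0$ and satisfies (2).

**Assumption 1.** The vectors $f_1(x^*),\dots,f_m(x^*)$ are linearly independent, and there are multi-indices $I_1,\dots,I_n$ for which the matrix
$$\mathcal F(x)=\big(f_{I_1}(x),\dots,f_{I_n}(x)\big)$$
is nonsingular at $x^*$.

Since $m<n$, this forces $m\ge2$ and $n\ge3$. We fix an even integer $r\ge\max_i|I_i|$.

Let $\iota$ map $\mathbb R^{n-2}$ linearly onto a complement of the span of $f_1(x^*)$ and $f_2(x^*)$. Near $x^*$ we use the coordinates $(w,z)\in\mathbb R^2\times\mathbb R^{n-2}$ given by
$$(w,z)\mapsto e^{w_1f_1+w_2f_2}(x^*+\iota z).$$
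In local arguments we write $x=(w,z)$ and $x^*=0$.

### 3.2 Reference dynamics

The first result describes maps that a Lipschitz feedback can produce in one period.

**Lemma 1.** *Under Assumption 1, there is an $h_0>0$ with the following property. Let $\Phi(x)=x+(Q_1(x),Q_2(x))$, where $Q_1(x)\in\mathbb R^2$, $\Phi(0)=0$, and, for some $K,R_0>0$,*
$$\operatorname{Lip}(Q_1;B_{R_0})\le h_0,\qquad \operatorname{Lip}(Q_2;B_R)\le KR^r\quad\text{for }R\le R_0.$$
*Then $\Phi$ coincides near $0$ with the time-one map of (1) under a Lipschitz feedback $u(x,t)$ that vanishes at $x=0$ and at $t=0,1$. The neighborhood and the Lipschitz constant depend on $\Phi$ only through $K$ and $R_0$.*

It remains to find an exponentially stable flow whose $z$-component is this small. This is the central step.

**Theorem 1.** *For every $d\ge2$ and every even $r\ge2$, there is a Lipschitz vector field $X=(X^w,X^z)$ near the origin of $\mathbb R^2\times\mathbb R^d$ such that $X(0)=0$,*

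$$\operatorname{Lip}(X^z;B_R)\le CR^r\quad\text{for all small }R,\tag{3}$$

*and the origin is exponentially stable for $\dot x=X(x)$ in the sense of Definition 1.*

The proofs are in Appendices B and C.

The mechanism behind Theorem 1 is as follows. Left alone, $w$ spirals to zero with a very large overshoot. A slow drift of one coordinate of $z$ serves as a clock, which from time to time gives $w$ a tiny push. The overshoot then carries $w$ far enough from zero to move another coordinate of $z$ substantially. A bounded number of such cycles reduces $|z|$ from $\delta$ to $\delta^2$ in time $O(\log(1/\delta))$. The moves must not disturb the clock, and this is why $d\ge2$ is needed.

### 3.3 Stabilization problem

**Problem 1.** Find a Lipschitz feedback $u(x,t)$ that makes $x^*$ exponentially stable for system (1).

**Theorem 2.** *Let Assumption 1 hold and let $n\ge4$. There is a $\beta>0$ such that, for every $\lambda>0$, some feedback $u(x,t)$, defined for $x$ near $x^*$, has the following properties:*

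*I) it is periodic in $t$, Lipschitz in $(x,t)$, of class $C^\infty$ for $x\ne x^*$, and $u(x^*,t)=0$;*

*II) it makes $x^*$ exponentially stable with rate $\lambda$ and exponent $\beta$.*

In the remaining dimension we obtain less.

**Proposition 1.** *Let Assumption 1 hold, let $n=3$, and let $\lambda>0$.*

*I) The conclusions of Theorem 2 hold at $(x^*,0)$ for system (1) extended by the integrator $\dot x_4=u_3$.*

*II) System (1) itself admits a static Lipschitz feedback that is a uniform limit of time-periodic ones and makes $x^*$ exponentially stable with rate $\lambda$.*

The next statement shows that differentiability and a linear overshoot are both out of reach. It is essentially classical, cf. [12].

**Proposition 2.** *Let Assumption 1 hold. Suppose that a continuous feedback, Lipschitz in $x$ uniformly in $t$, makes $x^*$ exponentially stable with exponent $\beta$. Then $\beta<1/2$. If the feedback is periodic, then $u(\cdot,t)$ fails to be differentiable at $x^*$ for some $t$.*

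These three results are proved in Appendix D.

### 3.4 Obstacle avoidance problem

Following [8], let $D$ be the free space, and let the obstacles be encoded in a potential function whose sublevel sets are compact in $D$.

**Theorem 3.** *Let $n\ge4$, let Assumption 1 hold, and let the $f_k$ be bracket generating at every point of $D$. Let $P\in C^\infty(D)$ have compact sublevel sets, and let $x^*$ be a local minimum and an isolated critical point of $P$. Denote by $S$ the set of the other critical points.*

*For any $\lambda,\vartheta>0$, there is a locally Lipschitz feedback on $D$, periodic in $t$ with some period $t_p$ and smooth for $x\neq x^*$, such that:*

*I) $x^*$ is exponentially stable with rate $\lambda$;*

*II) every solution stays in $D$ and satisfies $P(x(t))\le P(x(t_0))+\vartheta$ for all $t\ge t_0$;*

*III) every solution either converges to $x^*$ with rate $\lambda$, or satisfies $\operatorname{dist}(x(\nu t_p),S)\to0$ as the integer $\nu\to\infty$.*

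*In particular, if $S$ is empty, all solutions in $D$ converge to $x^*$ exponentially.*

The proof is in Appendix E.

## 4 Examples

*Kinematic car.* Consider
$$\dot x_1=u_1\cos x_3,\quad \dot x_2=u_1\sin x_3,\quad \dot x_3=u_1\tan x_4,\quad \dot x_4=u_2$$
in $D=\mathbb R^3\times(-\pi/2,\pi/2)$. The fields $f_1$, $f_2$, $[f_1,f_2]$, $[f_1,[f_1,f_2]]$ are independent everywhere. The function $P=x_1^2+x_2^2+x_3^2+\tan^2x_4$ has compact sublevel sets and one critical point. By Theorem 3, a locally Lipschitz periodic feedback parks the car exponentially from every initial state and keeps the steering angle in its range.

*Chained systems.* The same conclusion holds on $\mathbb R^n$, $n\ge4$, for $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_i=x_{i-1}u_1$ ($3\le i\le n$), with $P=|x|^2$.

*Unicycle.* This model has $n=3$, so it is covered by Proposition 1 but not by Theorem 2.

## 5 Conclusion

Under Assumption 1 and for $n\ge4$, periodic feedback can achieve (2) while being Lipschitz, but not while being differentiable at the target. The degree of nonholonomy affects only the constants and the exponent $\beta$.

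The result is an existence theorem. The construction uses an exact model and yields a very small $\beta$, and we do not propose it as a practical controller. We have not determined the best exponent. We also do not know whether a static periodic Lipschitz feedback can give (2) when $n=3$, where no second slow coordinate is available as a clock.

## Appendix A. Auxiliary results

Let $\mathcal A$ be the free associative algebra on $e_1,\dots,e_m$, truncated above degree $r$. The elements $\exp(te_k)$ generate the free nilpotent Lie group $G\subset\mathcal A$. Let $\Delta_\rho$ be the dilation $e_k\mapsto\rho e_k$. Define $\langle a\rangle(x)$, linearly in $a\in\mathcal A$, by
$$\langle1\rangle(x)=x,\qquad \langle e_{i_1}\cdots e_{i_l}\rangle(x)=L_{f_{i_1}}\cdots L_{f_{i_l}}\mathrm{id}\,(x).$$
Then $\langle e_I\rangle=f_I$ for each bracket $e_I$ with $|I|\le r$.

Suppose that $g=\exp A_1\cdots\exp A_l$, where the $A_i$ are linear combinations of the $e_k$. Replace $e_k$ by $f_k$, and follow $\rho A_1,\dots,\rho A_l$ for unit time each. By Taylor's formula, this leads from $x$ to

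$$\langle\Delta_\rho g\rangle(x)+O(\rho^{r+1}),\tag{4}$$

locally uniformly in $x$ and the $A_i$. For $b\in\mathbb R^n$, put
$$\Theta(\rho,b)=\exp\sum_i b_i\rho^{r-|I_i|}e_{I_i}\in G.$$

**Lemma 2.** *For each $\eta>0$, there is a smooth family of controls $v_g(t)$, indexed by $g\in G$ near $1$ and supported in a compact subinterval of $(0,1)$, such that:*

*a) $|v_1|\le\eta$, and small multiples of $v_1$ steer each point to itself;*

*b) the control $\rho v_{g\Theta(\rho,b)}$ steers $x$ to $\langle\Delta_\rho g\rangle(x)+\rho^r\mathcal F(x)b+O(\rho^{r+1})$.*

*Proof.* Let $N=\dim G$. As in the standard proof of the Chow–Rashevskii theorem (see [10]), there are indices $i_1,\dots,i_N$ such that
$$\Gamma(t)=\exp(t_1e_{i_1})\cdots\exp(t_Ne_{i_N})$$
is a local diffeomorphism at some $t^0$. By dilation, $t^0$ can be taken arbitrarily small.

Each $g$ near $1$ equals $\Gamma(t)\Gamma(t^0)^{-1}$, with $t$ near $t^0$ depending smoothly on $g$. Let $v_g$ consist of $2N$ consecutive bumps that realize these factors. The control $v_1$ retraces its path, which gives a). Statement b) follows from (4), because
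$$\Delta_\rho(g\Theta)=\Delta_\rho g+\rho^r\sum_ib_ie_{I_i}+O(\rho^{r+1}).\qquad\square$$

**Lemma 3.** *Let $v(x,t)$ be Lipschitz on $B\times[0,1]$, where $B$ is a ball with closure in $D$. Let $\varphi_t(x)$ be the solution of (1) starting from $x$ with the control $v(x,\cdot)$. If $|v|$ and the Lipschitz constant of $v$ in $x$ are small enough, then $\operatorname{Lip}(\varphi_t-\mathrm{id};B)\le1/2$. In that case $u(y,t)=v(\varphi_t^{-1}(y),t)$ is a Lipschitz feedback with solutions $\varphi_t(x)$. It is smooth if $v$ is smooth.*

*Proof.* The bound follows from Grönwall's inequality. It makes $\varphi_t$ a bi-Lipschitz map onto an open set, and a diffeomorphism if $v$ is smooth. $\square$

## Appendix B. Proof of Lemma 1

For $p\in\mathbb R^2$, write $A(p)=p_1e_1+p_2e_2$. For $|p|\le2$ and small $q\in\mathbb R^2$, put
$$g(p,q)=\exp(-A(p))\exp A(p+q).$$
By the definition of the coordinates, following $-\rho A(p)$ and then $\rho A(p+q)$ leads from $(\rho p,z)$ to $(\rho(p+q),z)$ exactly. By (4) and Lemma 2, the control $\rho v_{g(p,q)\Theta(\rho,b)}$ therefore steers $(\rho p,z)$ to
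$$(\rho(p+q),z)+\rho^rE(z,\rho,p,q,b),$$
where $E$ is smooth and $E|_{\rho=0}=\mathcal F(0,z)b$.

By the implicit function theorem, the equation $E=(0,\omega)$, $\omega\in\mathbb R^{n-2}$, has a unique small solution $b$ for $|p|<2$ and small $(z,\rho,q,\omega)$. This solution is smooth and vanishes when $\rho=0$ and $\omega=0$. Denote the resulting control $v_{g\Theta}$ by $V(z,\rho,p,q,\omega)$. At $(\rho,q,\omega)=0$ we have $V=v_1$, and hence $\partial_pV=0$.

Set $v(0,\cdot)=0$ and, for $x\ne0$,

$$v(x,\cdot)=\rho\,V\Big(z,\rho,\frac w\rho,\frac{Q_1(x)}\rho,\frac{Q_2(x)}{\rho^r}\Big),\qquad\rho=|x|.\tag{5}$$

The last two arguments are bounded by $h_0$ and $K\rho$. This control steers $x$ to $\Phi(x)$.

The derivatives of the last three arguments are bounded almost everywhere by $2/\rho$, $2h_0/\rho$ and $(r+1)K$. Hence
$$|\partial_xv|\le|V|+2|\partial_pV|+Ch_0+C(1+K)\rho\le\eta+Ch_0+C(1+K)\rho.$$
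Choose first $\eta$, then $h_0$, and then the radius of the ball so small that Lemma 3 applies. Since $\varphi_t(0)=0$, the images of this ball contain the ball of half its radius, and the feedback is defined there. $\square$

## Appendix C. Proof of Theorem 1

In this appendix $w$ is a complex number, $|z|$ is the maximum norm, and the indices of the coordinates of $z$ are read modulo $d$. Let $\psi(s)=\min(1,2-s)_+$.

Put $\delta_j=\exp(-2^j)$ for $j\ge j_0$, where the large integer $j_0$ is chosen last. At a fixed *level* $j$ we abbreviate
$$T=2^j,\quad \delta=\delta_j,\quad \delta_*=\delta_{j+d},\quad \alpha=\frac{\delta_*}{\delta},\quad \mu=\delta_*^{\,r+1},\quad \rho=\delta^{1/(r+1)},\quad \Lambda=2\log\frac1{\alpha\mu}.$$
Constants do not depend on $j$; in particular, $\Lambda\le CT$. A quantity is called *moderate* if it is at most $\delta^{-C}$.

*Step 1. We divide the $z$-space into cells. In each cell we construct a motion that leads toward the next cell and preserves one coordinate.*

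Put $\xi_i=|z_i|/\delta_i$. At level $j$, write
$$\xi=\xi_j,\qquad Y=z_{j+1}/\delta_{j+1},\qquad M=\max(\xi_{j+2},\dots,\xi_{j+d-1}),$$
with $M=0$ if $d=2$. Define
$$N_j=\max(\xi,|Y|,M),\qquad N_j'=\max\big(N_j,(\xi-Y_+)/\alpha\big).$$
Since $N_{j+1}=\max(\xi/\alpha,|Y|,M)$, we have $N_j\le N_j'\le N_{j+1}$. The *cells*
$$R_j'=\{N_j\le1<N_j'\},\qquad R_j''=\{N_j'\le1<N_{j+1}\}$$
partition a punctured neighborhood of $z=0$. We order them as $R_j',R_j'',R_{j+1}',\dots$

Write a cell of level $j$ as $R=\{N^-\le1<N^+\}$. On it, $\delta_*<|z|\le\delta$. Its *core* is
$$R^\circ=\{N^-\le1-\mu,\ N^+\ge1+\mu\}.$$

The *drift* is the system $\dot z_i=-z_i^{r+1}$, $i=1,\dots,d$. Along it,

$$\dot N^\pm\le0,\qquad\text{and}\qquad \dot N^\pm\le-\mu\ \text{ when }N^\pm\ge1/2.\tag{6}$$

To see this, let $\phi$ be any of the functions $\xi_j,\dots,\xi_{j+d}$ or $(\xi-Y_+)/\alpha$. We claim that $\dot\phi\le-\delta_*^r\phi^{r+1}$ wherever $\phi>0$. This is immediate for the $\xi_i$. For the last function, $\phi>0$ implies $(z_{j+1})_+\le|z_j|$, so that $\dot\phi\le-z_j^r\phi$, and moreover $|z_j|\ge\delta_*\phi$. The claim gives (6) for large $j_0$.

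The *clock coordinate* $z_R$ is $z_j$ for $R=R_j'$ and $z_{j+1}$ for $R=R''_j$. It does not vanish on $R$, because

$$|z_j|>\delta_*\ \text{ on }R_j',\qquad Y\ge\alpha(N^+-N^-)>0\ \text{ on }R_j''.\tag{7}$$

The *clock* $\tau_R=1/(rz_R^r)$ increases at unit speed along the drift.

Let $\gamma(s)=\min(1,s/\mu)_+$. Define two vector fields, each changing only one coordinate:
$$Z_j':\quad \dot Y=\gamma\big(1-\max(\xi,M)\big)\,\gamma(\xi/\alpha-1)\,\min(1+Y,\ \xi-\alpha-Y)_+,$$
$$Z_j'':\quad \dot\xi=-\gamma\big(1-\max(|Y|,M)\big)\,\min\big(\xi-\alpha,\ \min(1,\alpha+Y)-\xi\big)_+.$$
They vanish outside $R_j'$ and $R_j''$, respectively. Each has Lipschitz constant at most $1$ in the coordinate that it changes, and a moderate Lipschitz constant in the others. Their sum $Z_j$ has two properties.

**(P1)** Its flow preserves every cell, of any level, together with the clock of that cell. In forward time it does not increase the functions $N^\pm$ of the cell.

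**(P2)** If $R$ has level $j$ and $z\in R^\circ$, then $N^+(e^{\Lambda Z_j}z)\le1+\mu$.

Property (P1) is read off from the formulas; note that $Y<\xi$ in $R_j'$.

For (P2), the factors $\gamma$ equal $1$ along the trajectory. The moving coordinate crosses an interval of length at most $2$, with speed equal to its distance from the nearer endpoint. It starts at least $\alpha\mu$ away from the repelling endpoint. It is therefore past the midpoint by time $\Lambda/2$, and within $\alpha\mu$ of the attracting endpoint by time $\Lambda$. This gives $N^+\le1+\mu$.

*Step 2. We realize these motions inside flow boxes, using only a weak action on $z$.*

Let $\Sigma=\{(y,z):|y|\le1/2,\ |z|\le\rho/4\}$, where $y\in\mathbb R$. Call a map of $\Sigma$ *admissible* if it is the time-one map of a system

$$\frac{dy}{d\sigma}=E^y(\sigma,y,z),\qquad\frac{dz}{d\sigma}=\rho E^z(\sigma,y,z)\tag{8}$$

with the following properties. The right-hand side vanishes near the boundary of $[0,1]\times\Sigma$. As functions of $(\sigma,y,z/\rho)$, the components $E^y$ and $E^z$ have Lipschitz constants $O(T)$ and $O(T\rho^r)$, respectively.

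Inverses and compositions of boundedly many admissible maps are admissible. Autonomous fields with these bounds that vanish near $\partial\Sigma$ also give admissible maps, after multiplication by a fixed bump in $\sigma$ with integral one.

Put $\eta=64y$ and $\zeta=z/\delta$. We claim that the following map is admissible:

$$(\eta,z)\mapsto\big(\eta,\ e^{\Lambda\psi(|\eta|)Z_j}z\big).\tag{9}$$

(a) Let $F(y,z)$ be supported in $\{|y|\le1/8,\ |z|\le\rho/16\}$, with Lipschitz constant $O(T)$ in $y$ and at most $\delta^{-\kappa}$ in $z$, for a constant $\kappa$. Then the time-one map of $dy/d\sigma=F$, with $z$ fixed, is admissible.

Indeed, the field $-\kappa T\psi(8|y|)\psi(16|z|/\rho)\,y\,\partial_y$ has an admissible time-one map $J$, which multiplies $y$ by $\delta^\kappa$ on the set above. The field $\delta^\kappa F(\delta^{-\kappa}y,z)\partial_y$ also has an admissible time-one map $H$. The required map is $J^{-1}HJ$.

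(b) Fix an index $i$, and consider the two fields
$$\zeta_i\,\psi(|\eta|/4)\,\psi(|\zeta|/2)\,\partial_\eta,\qquad -\eta\,\psi(|\eta|/4)\,\psi(16|z|/\rho)\,\partial_{\zeta_i}.$$
The time-one map of the first is admissible by (a). That of the second is admissible because $\delta/\rho=\rho^r$.

Apply the first map, then the second, then the first again. On the cube $W=\{|\eta|\le2,\ |\zeta|\le2\}$ all cutoffs remain equal to $1$, and the result is
$$(\eta,\zeta_i)\mapsto(\eta+\zeta_i,\zeta_i)\mapsto(\eta+\zeta_i,-\eta)\mapsto(\zeta_i,-\eta).$$
We thus obtain an admissible homeomorphism $S_i$ that maps $W$ onto itself by a quarter turn.

(c) Let $Z$ be $Z_j'$ or $Z_j''$, and let $i$ be the index of the coordinate that it changes. The field $\Lambda\psi(|\eta|)Z$ is supported in $W$. The quarter turn carries it to a field in the $\eta$-direction, with Lipschitz constant at most $\Lambda$ in $\eta$ and a moderate one in $z$.

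By (a) and conjugation with $S_i$, the time-one map of $\Lambda\psi(|\eta|)Z$ is admissible. Composing the two maps obtained in this way gives (9).

*Step 3. We define $X$ and check its regularity.*

Fix a Lipschitz function $b\ge0$ supported in $[0,1]$, with integral one. Let $b_j$ be its $AT$-periodic extension, where the integer $A$ is chosen in Step 5. For a cell $R$ of level $j$, put
$$h_R=\gamma(1-N^-)\,\gamma\big(2(N^+-1)-\mu\big).$$
This function equals $1$ on $R^\circ$ and vanishes unless $N^-<1$ and $N^+>1+\mu/2$. By (7), the product $h_R\,b_j(\tau_R)$ has a moderate Lipschitz constant, uniformly in $A$.

Choose $K\ge2^{d+1}$ such that this constant is at most $\delta^{-K}$, and set $\varepsilon=\varepsilon_j=\delta^K$. Then $\varepsilon\le\delta_*^2$. The *kick* of $R$ is the real-valued function
$$k_R(w,z)=\varepsilon\,\psi\big(|w|/(2\varepsilon)\big)\,h_R(z)\,b_j(\tau_R(z)).$$
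The kicks are uniformly Lipschitz. They are nonzero on disjoint sets, on which $|w|\le4\varepsilon\le|z|/2$.

Write $w=e^{-s+\mathrm i\theta}$. Choose a smooth $2\pi$-periodic function $a(\theta)$ that vanishes on $[-1,1]\cup[2,3]$, is nonpositive on $[1,2]$, and satisfies
$$\int_1^2a\,d\theta=-\log\big(K(r+1)\big),\qquad \bar a:=\frac1{2\pi}\int_0^{2\pi}a\,d\theta>0.$$
The *spiral*
$$U(w)=\big(-a(\theta)+\mathrm i/s\big)w,\qquad U(0)=0,$$
is Lipschitz for $|w|<1/e$. Its equations are $\dot s=a(\theta)$, $\dot\theta=1/s$.

The *box* of level $j$ is
$$\mathcal B_j=\{2\le\theta\le3,\ \rho/2\le|w|\le3\rho/2,\ |z|\le\rho/4\}.$$
It is identified with $[0,1]\times\Sigma$ by $\sigma=\theta-2$ and $y=|w|/\rho-1$. The boxes are disjoint and lie in the cone $|z|\le|w|/2$.

Outside the boxes, define $X$ by

$$\dot w=U(w)+\sum_Rk_R(w,z),\qquad \dot z_i=-\chi\,z_i^{r+1},\qquad \chi=\psi(2|w|/|z|),\tag{10}$$

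with $\chi=0$ for $z=0$. On $\mathcal B_j$, formula (10) would reduce to $s^{-1}\partial_\sigma$. There we set instead
$$X=s^{-1}\big(\partial_\sigma+E^y\partial_y+\rho E^z\partial_z\big),$$
where (8) is chosen to realize (9).

On $\mathcal B_j$ we have $s=T/(r+1)+O(1)$, and $|x|$ is comparable to $\rho$. The added terms therefore have Lipschitz constant $O(1)$ in the $w$-component and $O(\rho^r)$ in the $z$-component. They vanish near the boundary of the box. The derivative of $\chi z_i^{r+1}$ is $O(|z|^r)$. Thus $X$ is Lipschitz and satisfies (3).

*Step 4. We estimate $w$ between kicks and describe the motion of $z$.*

A solution enters a box only at $\theta=2$ and leaves it at $\theta=3$. By (9), it has the same $|w|$ at both moments.

Suppose that no kick acts on a time interval $[t_1,t]$ and that $w(t_1)\neq0$. Outside the boxes, $d\log s/d\theta=a(\theta)$. A complete passage through a box does not change $s$, and an incomplete one changes it by at most $\log3$. Hence, throughout the interval, $s$ is comparable to $s(t_1)e^{\bar a(\theta-\theta(t_1))}$. It follows that $s(t_1)\le Cs(t)$ and $t-t_1=\int s\,d\theta\le Cs(t)$. Therefore

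$$|w(t)|\le|w(t_1)|^{c_0}e^{-c_0(t-t_1)},\tag{11}$$

with $c_0>0$ independent of $A$ and $j_0$. This also holds if $w(t_1)=0$.

Let $\bar z(t)=z(t)$ outside the boxes. During a passage through a box, let $\bar z(t)$ be the value of $z$ at the exit. Then $\bar z$ follows the drift at speed $\chi$, and it jumps along the forward flow of $Z_j$ when the solution enters $\mathcal B_j$. By (6) and (P1), $\bar z$ never returns to an earlier cell, and $N^\pm(\bar z)$ do not increase within a cell. Inside a box,

$$|z|\le|w|/2,\qquad|\bar z|\le|w|/2.\tag{12}$$

Kicks act only where $|w|\le4\varepsilon_{j_0}$. Together with (11) and (12), this shows that solutions with small initial data stay in the domain of $X$ for all positive times. From now on we consider only such solutions.

*Step 5. We show that $\bar z$ leaves each cell $R$ of level $j$ within time $CT$.*

While $\bar z\in R$, we have $|\bar z|>\delta_*$. By (12),

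$$|w|\le\delta_*/2\quad\Longrightarrow\quad z=\bar z,\quad\chi=1,\quad|\dot w|\le C(|w|+\varepsilon).\tag{13}$$

By (P1), the function $\tau=\tau_R(\bar z)$ is continuous in time, with $\dot\tau=\chi\in[0,1]$. Call the time intervals on which $\tau\in[0,1]$ modulo $AT$ *pulses*, and the remaining intervals *pauses*. No kick acts during a pause.

Choose an integer $C_1\ge\max(4K,2K/c_0)$ and put $A=C_1+2$. By (11), any period of length $C_1T$ without kicks ends with $|w|\le\varepsilon^2$. This has three consequences.

1. A pause lasts at most $(C_1+A)T$, since $\dot\tau=1$ after its first $C_1T$ units of time.
2. A complete pause lasts at least $AT-1\ge C_1T+1$. During its last unit of time, $|w|\le\varepsilon^2$ and $z$ follows the drift at full speed.
3. A pulse lasts at most $C_1T+1$. Indeed, the solution reaches $|w|\le4\varepsilon$ within time $C_1T$, since no kick acts before it does. By (13) and $\varepsilon\le\delta_*^2$, we then have $\dot\tau=1$ for a unit of time.

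Suppose that $\bar z$ stays in $R$ until the ends $t_*<t_{**}$ of the first two complete pauses. By facts 1 and 3, it suffices to show that this is impossible.

Apply (6) to the last unit of time of each of these pauses. Since $N^-\le1<N^+$ throughout, we obtain

$$N^-(\bar z)\le1-\mu,\qquad N^+(\bar z)>1+\mu\qquad\text{on }[t_*,t_{**}-1].\tag{14}$$

At time $t_*$ we have $|w|\le\varepsilon^2$. By (13) and (14), the next pulse occupies $[t_*,t_*+1]$, and on this interval
$$\dot w=U(w)+\varepsilon\,\psi\big(|w|/(2\varepsilon)\big)\,b(t-t_*).$$
The function $\varepsilon\int_0^{t-t_*}b$ takes values in $[0,\varepsilon]$, where $|U|\le\varepsilon/(KT)$. It therefore solves this equation up to an error of at most $\varepsilon/(KT)$. Grönwall's inequality gives
$$w(t_*+1)=\varepsilon\big(1+O(1/T)\big).$$

The second pause thus begins with $\theta=O(1/T)$ and $s=KT+O(1/T)$. The solution follows the spiral and reaches $\theta=2$ within time $4KT$, hence by time $t_{**}-1$. At that moment
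$$s=\frac{KT+O(1/T)}{K(r+1)}=\log\frac1\rho+O(1/T).$$
It therefore enters $\mathcal B_j$ with $|\eta|\le1$ and, by (14), with $z\in R^\circ$. By (9) and (P2), $N^+(\bar z)\le1+\mu$ from then on. This contradicts (14).

*Step 6. We derive the exponential estimate.*

Let $x^0$ be the initial state at $t=0$. By (12), $|\bar z(0)|\le|x^0|$. If $\bar z(0)=0$, then $\bar z\equiv0$, no kick acts, and (11)–(12) give the result.

Otherwise, let $j(t)$ be the level of $\bar z(t)$. Summing the bounds of Step 5 gives $t\le C2^{j(t)}$, so that $\delta_{j(t)}\le e^{-ct}$. We also have $\delta_{j(t)}\le\delta_{j(0)}\le|\bar z(0)|^{2^{-d}}$. Taking the geometric mean,
$$|\bar z(t)|\le\delta_{j(t)}\le|x^0|^ce^{-ct}.$$

Whenever a kick acts, $|w(t)|\le4\varepsilon_{j(t)}\le|x^0|^ce^{-ct}$. Apply (11) from the supremum of such times before $t$, or from time $0$ if there are none. This gives $|w(t)|\le|x^0|^ce^{-ct}$ for all $t\ge0$, with a smaller $c$. Finally, $|z|\le|\bar z|+|w|$ by (12). $\square$

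## Appendix D. Proofs of Theorem 2 and Propositions 1 and 2

**Proof of Theorem 2.** Take $X$ from Theorem 1 with $d=n-2$. For small $h>0$, the map $\Phi=e^{hX}$ satisfies the hypotheses of Lemma 1. This follows from (3) and the identity $\Phi(x)-x=\int_0^hX(e^{tX}x)\,dt$.

Extend the resulting feedback $u$ with period one. Over $\nu$ periods the closed loop acts as $e^{\nu hX}$, and within a period $|x|$ changes by a bounded factor. Thus (2) holds with some $\lambda>0$ and $\beta\in(0,1]$.

It remains to smooth the feedback and to adjust the rate. By [2], a Lipschitz function on a Riemannian manifold can be approximated, within any positive continuous error function, by a smooth Lipschitz function. Apply this on $(B_\Delta\setminus\{0\})\times\mathbb R/\mathbb Z$ to obtain $\tilde u$ with $|\tilde u-u|\le|x|^M$, and put $\tilde u(0,t)=0$.

Let $L$ be the Lipschitz constant of the original closed loop, and choose $M$ with $\beta M>2+2L/\lambda$. Let $x$ and $\tilde x$ be the two solutions with a common initial state of norm at most $\delta$, where $\delta$ is small. On a time interval of length $(2/\lambda)\log(1/\delta)$ we have $|x|\le C\delta^\beta$, and $|x|\le\delta^2/2$ at its end. As long as $|\tilde x-x|\le\delta^2$, Grönwall's inequality gives
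$$|\tilde x-x|\le C\delta^{\beta M-2L/\lambda}\le\delta^2/2.$$
Hence $|\tilde x|\le C\delta^\beta$ on the whole interval, and $|\tilde x|\le\delta^2$ at its end. Repeating this with $\delta^2,\delta^4,\dots$ yields
$$|\tilde x(t)|\le C\delta^{\beta/2}e^{-\beta\lambda(t-t_0)/8}.$$

Since (1) has no drift, the feedback $N\tilde u(x,Nt)$ multiplies the rate by $N$ and preserves the exponent. $\square$

**Proof of Proposition 1.** The extended system has dimension four and satisfies Assumption 1, which gives I).

For II), repeat Appendix C with $d=1$ and the following changes. Level $j$ has the single cell $\{\xi\le1<\xi/\alpha\}$, with the motion $\dot\xi=-\min(\xi-\alpha,1-\xi)_+$. In the kick, the clock $\tau_R$ is replaced by the time $t$. Pulses and pauses now have lengths $1$ and $AT-1$, so facts 1–3 of Step 5 hold. The rest of the proof is unchanged and is uniform in the initial time.

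We obtain a field $X(x,t)$ whose $z$-component does not depend on $t$. Let $1/h$ be a large integer. Apply Lemma 1 to the transition maps of $X$ over the intervals $[\nu h,(\nu+1)h]$, and concatenate the feedback laws. Their Lipschitz constants are uniform, and (2) follows as above.

Dropping the kicks of levels greater than $j$ leaves a periodic field, and hence a periodic feedback. This changes $Q_1$ by $O(\varepsilon_{j+1})$ and, by (3), changes $Q_2$ by $O(\varepsilon_{j+1}|x|^r)$. By (5) and Lemma 3, the feedback changes by $O(\varepsilon_{j+1})$, uniformly in $(x,t)$. Rescaling time gives the rate $\lambda$. $\square$

**Proof of Proposition 2.** Take $x^*=0$. Since $0$ is an equilibrium and the $f_k(0)$ are independent, $u(0,t)=0$. Let $\ell$ be a unit vector orthogonal to all $f_k(0)$. Then $|\ell^\top\dot x|\le C|x|^2$, and the solution with $x(0)=\delta\ell$ satisfies
$$\delta\le C\int_0^\infty|x|^2dt.$$
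If $\beta\ge1/2$, then
$$|x(t)|\le(\delta e^{Lt})^\kappa\,(C\delta^{1/2}e^{-\lambda t})^{1-\kappa}\qquad\text{for all }\kappa\in(0,1).$$
For small $\kappa$ this gives $\delta\le C\delta^{1+\kappa}$, which fails as $\delta\to0$.

Now suppose that $u$ has period $t_p$ and is differentiable at $0$ for all $t$. By dominated convergence and Grönwall's inequality, the period map has the form $\Phi(x)=Ax+o(|x|)$, with $\ell^\top A=\ell^\top$.

Split $x=x_1+x_2$ according to the eigenvalues of $A$ of modulus at least one and less than one. The first subspace is nontrivial. For small $\kappa>0$, choose norms such that
$$|Ax_1|\ge(1-\kappa)|x_1|,\qquad|Ax_2|\le(1-3\kappa)|x_2|.$$
Near $0$, the cone $|x_1|\ge|x_2|$ is then invariant, and on it $|\Phi(x)_1|\ge(1-2\kappa)|x_1|$. This contradicts (2) once $1-2\kappa>e^{-\lambda t_p}$. $\square$

## Appendix E. Proof of Theorem 3

Normalize $P(x^*)=0$. Fix a closed ball $B_*\subset D$ about $x^*$ on which $P>0$ and $\nabla P\ne0$ except at $x^*$. Decrease $\vartheta$ so that $2\vartheta<\min_{\partial B_*}P$. It suffices to prove II) with $3\vartheta$ in place of $\vartheta$. Put $W_c=\{x\in B_*:P(x)\le c\}$.

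Multiply the feedback of Theorem 2 by a smooth cutoff that is supported in the interior of $W_\vartheta$ and equals $1$ near $x^*$. Choose $c\in(0,\vartheta)$ so small that (2) holds for solutions starting in $W_c$. Take a ball $B'$ about $x^*$ with closure in $\{x\in B_*:P<c\}$. Some iterate $H$ of the period map sends $W_c$ into $B'$. Let $\Gamma=D\setminus\{x\in B_*:P<c\}$.

*Step 1. We construct a smooth feedback on $[0,1]$ that vanishes on $B'$ and decreases $P$.*

Cover $\Gamma$ by balls $B^i$ whose doubles $O^i$ form a locally finite family in $D$, with closures in $D\setminus\overline{B'}$. Take them so small that, on each $\overline{O^i}$, the oscillation of $P$ is at most $\vartheta/2$ and some fixed brackets form a basis.

Let $F_i$ be the time-$t_i$ map of $-\chi_i\nabla P$, where $\chi_i$ is smooth, positive on $B^i$, and zero elsewhere. We claim that, for small $t_i>0$, it is the time-one map of a smooth feedback supported in $O^i$.

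Use Lemma 2 with $g=1$ and the brackets chosen on $O^i$. For a fixed small $\rho$, the endpoint of $\rho v_{\Theta(\rho,b)}$ equals $x$ at $b=0$, and its derivative in $b$ is invertible there. Hence there is a smooth $b(x)$, vanishing outside $B^i$, for which the endpoint is $F_i(x)$. It tends to zero in $C^1$ as $t_i\to0$.

Multiply this control by a fixed cutoff that is supported in $O^i$ and equals $1$ on $B^i$. By Lemma 2a), the endpoints do not change. If first $\rho$ and then $t_i$ are small, Lemma 3 proves the claim.

Run these feedback laws in successive disjoint time slots inside $[1/4,3/4]$. By local finiteness, the resulting feedback is smooth. A complete slot does not increase $P$, and an incomplete one increases it by at most $\vartheta/2$. Solutions therefore stay in compact subsets of $D$. The time-one map $F$ satisfies $P\circ F\le P$, with strict inequality at the noncritical points of $\Gamma$.

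*Step 2. We combine the two laws.*

By the choice of $\vartheta$, the map $F$ preserves $W_\vartheta$ and $W_c$. By compactness, $F^\nu(W_\vartheta)\subset W_c$ for some $\nu$. Let one period consist of the feedback for $F^\nu$ followed by that for $H$. Reparametrize time so that both vanish near the switching instants.

If an $H$-stage begins in $W_\vartheta$, the state lies in $B'$ at the end of the next period. From then on the $F$-stages are idle, and the solution converges exponentially. Solutions that start close enough to $x^*$ never leave $B'$, so $x^*$ is exponentially stable.

Otherwise all complete $H$-stages are idle, and the states at the ends of the periods form an orbit of $F^\nu$ outside $W_\vartheta$. Each limit point $y$ of this orbit lies in $\Gamma$ and satisfies $P(F(y))=P(y)$. Hence $y\in S$.

Until the first moment at which the solution lies in $W_\vartheta$ during an $H$-stage, we have $P\le P(x(t_0))+\vartheta$. If such a moment occurs, then $P(x(t_0))\ge-\vartheta$, and $P\le2\vartheta$ afterwards. This proves II). Rescaling time gives the rate $\lambda$ in I) and III). $\square$
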